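# SEMISMOOTH FUNCTIONS AS MINIMAX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* minimax functions, semismooth functions, sequential semicontinuity, max–min representations.

## 1. INTRODUCTION

Sensitivity theorems deduce the regularity of an optimal value from that of the data. Their converses show whether any regularity has been overlooked. Let $\Omega\subset\mathbb R^n$ be open, let $U,V$ be Hausdorff spaces, and let $L:\Omega\times U\times V\to\mathbb R$ be continuous together with its gradient $\nabla_xL$. Suppose that

$$h(x)=\operatorname*{Sup}_{v\in V}\operatorname*{Inf}_{u\in U}L(x,u,v)=\operatorname*{Inf}_{u\in U}\operatorname*{Sup}_{v\in V}L(x,u,v),\tag{1.1}$$

the outer extrema being attained. Correa and Seeger [6] proved that $h$ has directional derivatives if the solution multifunctions are *sequentially semicontinuous*, a notion they introduced for this purpose. We ask which functions $h$ arise when this property holds at every point of $\Omega$.

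For max functions over a compact set, the corresponding question was answered by Spingarn [14]. Locally, they are the Lipschitz functions with a strictly submonotone subdifferential, and they are semismooth in the sense of Mifflin [10]. For saddle values, the converse results known to us lie at two extremes. Ashkenazi-Golan, Solan and Zseleva [2] showed that finite games depending polynomially on one parameter give exactly the continuous piecewise rational functions. Gorokhovik and Trafimovich [8] wrote every continuous positively homogeneous function as a saddle value of linear functions, with no continuity required in $(u,v)$. Between these extremes there are necessary conditions, such as the envelope formula of Milgrom and Segal [11]. In [6], semismoothness serves only to verify a hypothesis on $L$.

In Section 2 we prove that, for metrizable $U$ and $V$, the functions in question are exactly the semismooth functions (theorem 2.1). One can even take $L$ affine in $x$.

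In Section 3 we replace sequences by nets in the definition of semicontinuity. The functions obtained are then exactly those whose derivative has a uniformly bounded number of oscillations along almost straight curves. They are also exactly those which, for each $\varepsilon>0$, are locally finite max–min combinations of functions that are affine up to an $\varepsilon$-Lipschitz error (theorem 3.1). The passage from curves to $n$ variables rests on a Jensen inequality, proved in Section 4.

Finally, in Section 5, we show that the stronger conclusions hold whenever the solution multifunctions are sequentially semicontinuous and $U,V$ are separable metrizable. The two classes coincide on the line and differ in the plane. The spaces we construct are not separable, and examples in the plane show that this is unavoidable in both theorems. We do not characterize the smaller classes obtained with separable or compact spaces.

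## 2. CHARACTERIZATION OF MINIMAX FUNCTIONS

Let $h:\Omega\to\mathbb R$. For $x\ne y$ we put

$$e(x,y)=\frac{y-x}{|y-x|},\qquad h[x,y]=\frac{h(y)-h(x)}{|y-x|}.$$

A *representation* of $h$ is a triple $(U,V,L)$ as in the introduction such that, for all $x\in\Omega$, (1.1) holds and the solution sets

$$U(x)=\{u:\operatorname{Sup}_vL(x,u,v)=h(x)\},\qquad V(x)=\{v:\operatorname{Inf}_uL(x,u,v)=h(x)\}$$

are nonempty. Every representation satisfies

$$h(y)-h(x)\le L(y,u,v)-L(x,u,v)\qquad\text{for }u\in U(x),\ v\in V(y).\tag{2.1}$$

*Definition 2.1* [6]. A multifunction $A$ on $\Omega$ is *sequentially semicontinuous* (s.s.c.) at $x_0$ if, whenever $x_k\to x_0$, one can choose $z_k\in A(x_k)$, for large $k$, so that $\{z_k\}$ has a cluster point in $A(x_0)$.

We say that $x_k\to x_0$ *along* the unit vector $d$ if $x_k\ne x_0$, $x_k\to x_0$ and $e(x_0,x_k)\to d$. Let $\partial h$ be Clarke's subdifferential [5]. A locally Lipschitz function $h$ is *semismooth* at $x_0$ if $\langle g_k,d\rangle$ converges whenever $x_k\to x_0$ along $d$ and $g_k\in\partial h(x_k)$. The limit is then the directional derivative $\mathrm Dh(x_0;d)$ [10].

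**THEOREM 2.1.** The following assertions are equivalent:

(a) $h$ has a representation with $U,V$ metrizable and $U(\cdot),V(\cdot)$ s.s.c. at every point of $\Omega$.

(b) $h$ is locally Lipschitz and semismooth at every point of $\Omega$.

In (a) one can take $U=V$ and $L$ affine in $x$.

*Proof.* Combine lemmas 2.2 and 2.4 below. ■

**LEMMA 2.1.** A locally Lipschitz function $h$ is semismooth at $x_0$ if and only if, for each unit vector $d$, $\mathrm Dh(x_0;d)$ exists and $h[x_k,y_k]\to\mathrm Dh(x_0;d)$ whenever $x_k$ and $y_k$ tend to $x_0$ along $d$ and $e(x_k,y_k)\to d$.

*Proof.* By Lebourg's mean value theorem [5], $h[x_k,y_k]=\langle g_k,e(x_k,y_k)\rangle$ with $g_k\in\partial h(z_k)$ and $z_k\in[x_k,y_k]$. Since $z_k\to x_0$ along $d$, the condition is necessary. Conversely, for $g\in\partial h(z)$, the number $\langle g,d\rangle$ lies between the lower and upper limits of $h[x,x+sd]$ as $x\to z$ and $s\downarrow0$. A diagonal choice of $x$ and $s$ proves sufficiency. ■

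**LEMMA 2.2.** In theorem 2.1, (a) implies (b).

*Proof.* Let $x_k,y_k\to x_0$, with $x_k\neq y_k$. Passing to a subsequence twice, we find $u_k\in U(x_k)$ and $v_k\in V(y_k)$ converging to $u_0\in U(x_0)$ and $v_0\in V(x_0)$. Put $a=\nabla_xL(x_0,u_0,v_0)$. By (2.1) and the mean value theorem,

$$h[x_k,y_k]\le\langle a,e(x_k,y_k)\rangle+o(1).\tag{2.2}$$

Thus $h[x_k,y_k]$ cannot tend to $+\infty$, and $h$ is Lipschitz near $x_0$. Its directional derivatives exist by [6, theorem 2.1].

Now let the sequences be as in lemma 2.1. Inequality (2.1) also gives

$$h(x_0)-h(x_k)\le L(x_0,u_k,v_0)-L(x_k,u_k,v_0).$$

Dividing by $|x_k-x_0|$ yields $\langle a,d\rangle\le\mathrm Dh(x_0;d)$. Since we may start from any subsequence, (2.2) shows that $\limsup h[x_k,y_k]\le\mathrm Dh(x_0;d)$. The same argument applies to $-h$, with the players exchanged. ■

For the converse, call an ordered pair $(\mathcal F,\mathcal G)$ of filters on $\Omega$ *compatible* if there is a vector $a$ such that, for each $\varepsilon>0$, some $E\in\mathcal F$ and $F\in\mathcal G$ satisfy

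$$h(y)-h(x)\le\langle a,y-x\rangle+\varepsilon|y-x|\qquad\text{for }x\in E,\ y\in F.\tag{2.3}$$

**LEMMA 2.3.** Let $h$ be continuous. For each $x_0\in\Omega$, let $\Phi(x_0)$ be a nonempty family of countably based filters which converge to $x_0$ and contain $\Omega\setminus\{x_0\}$. Assume that every pair taken from $\Phi(x_0)$ and the principal filter at $x_0$ is compatible.

Then $h$ has a representation $(W,W,L)$ with $W$ metrizable and $L$ affine in $x$. Moreover, for each $\mathcal F\in\Phi(x_0)$ there is $\infty_{\mathcal F}\in U(x_0)\cap V(x_0)$ such that, for every neighbourhood $O$ of $\infty_{\mathcal F}$,

$$\{x:U(x)\cap V(x)\cap O\ne\emptyset\}\in\mathcal F.\tag{2.4}$$

*Proof.* For $\mathcal F\in\Phi(x_0)$, let $W_{\mathcal F}$ consist of a discrete copy of $\Omega\setminus\{x_0\}$ and a point $\infty_{\mathcal F}$, whose neighbourhoods are the sets containing a member of $\mathcal F$ together with $\infty_{\mathcal F}$. This space is metrizable because $\mathcal F$ has a countable base with empty intersection. Let $W$ be the topological sum of all these spaces. Let $\pi:W\to\Omega$ be the natural continuous surjection, with $\pi(\infty_{\mathcal F})=x_0$.

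Writing $x=\pi u$ and $y=\pi v$, we seek a continuous map $A:W\times W\to\mathbb R^n$ such that

$$h(y)-h(x)\le\langle A(u,v),y-x\rangle.\tag{2.5}$$

This condition is convex in $A$. By a partition of unity, it suffices to satisfy it locally. On the open set where $x\ne y$, take $A=h[x,y]\,e(x,y)$. At an isolated point where $x=y$, take $A=0$.

Any remaining point has $x=y=x_0$. It is of the form $(\infty_{\mathcal F},\infty_{\mathcal G})$, $(u,\infty_{\mathcal G})$ or $(\infty_{\mathcal F},v)$, with $u,v$ isolated. Consider its neighbourhood $W_{\mathcal F}\times W_{\mathcal G}$, $\{u\}\times W_{\mathcal G}$ or $W_{\mathcal F}\times\{v\}$, respectively. Let $a$ be the vector given by compatibility, and put

$$A=a+\big(h[x,y]-\langle a,e(x,y)\rangle\big)^+e(x,y)\quad\text{if }x\ne y,\qquad A=a\quad\text{if }x=y.$$

This map satisfies (2.5). It is continuous at the given point by (2.3), which extends to the closures of $E$ and $F$. Every other point of the neighbourhood is isolated or has $x\ne y$, so $A$ is continuous there too.

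Now define

$$L(z,u,v)=h(\pi u)+\langle A(u,v),z-\pi u\rangle.$$

If $\pi u=z$, then $L(z,u,v)=h(z)$ for all $v$. If $\pi v=z$, then $L(z,u,v)\ge h(z)$ for all $u$, by (2.5). Hence (1.1) holds and $\pi^{-1}(z)\subset U(z)\cap V(z)$. This also proves (2.4). ■

We must find compatible filters that capture a subsequence of every convergent sequence. We use the base matrix theorem of Balcar, Pelant and Simon [3] (see also [4, Section 6]), which needs no hypothesis beyond the usual axioms of set theory.

Write $S\subset^*T$ if $S\setminus T$ is finite. A family of infinite subsets of $\mathbb N$ is *dense* if every infinite set contains one of its members. It is *open* if it is stable under passing to infinite sets $S\subset^*T$. The theorem provides a cardinal $\mathfrak h$ and a dense family $\mathcal T$ such that:

(T1) The intersection of fewer than $\mathfrak h$ dense open families is dense.

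(T2) Two members of $\mathcal T$ have finite intersection or are comparable for $\subset^*$.

(T3) For each $T\in\mathcal T$, fewer than $\mathfrak h$ members $T'$ satisfy $T\subset^*T'$.

**LEMMA 2.4.** In theorem 2.1, (b) implies (a), with $U=V$ and $L$ affine in $x$.

*Proof.* Fix $x_0$. A *test sequence* is a family $z=(z_k)_{k\in D}$ in $\Omega$, with $D\subset\mathbb N$ infinite, which tends to $x_0$ along some $d$ and satisfies $2^k|z_k-x_0|\to\theta\in[1,2[$. Every sequence in $\Omega\setminus\{x_0\}$ tending to $x_0$ has a subsequence that becomes a test sequence after reindexing.

Say that $z,z'$ are *aligned* on an infinite set $S$ if, as $k\to\infty$ in $S$, either $z_k=z'_k$ eventually, or $z_k\ne z'_k$ eventually and $(e(z_k,z'_k),h[z_k,z'_k])$ converges. By compactness, any infinite set of common indices contains such an $S$.

There are continuum many test sequences. Every infinite $D$ contains continuum many infinite sets with pairwise finite intersections, hence continuum many members of $\mathcal T$. By transfinite recursion, we can therefore assign to the test sequences *distinct* sets $T_z\in\mathcal T$ contained in their index sets. By (T1) and (T3), $T_z$ has an infinite subset $S_z$ on which $z$ is aligned with every $z'$ satisfying $T_z\subset^*T_{z'}$. By (T2), any $z,z'$ are aligned on $S_z\cap S_{z'}$ whenever this set is infinite.

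Let $\Phi(x_0)$ consist of the filters generated by the tails of the sequences $(z_k)_{k\in S_z}$. We check compatibility for $z,z'$, with parameters $(d,\theta)$ and $(d',\theta')$. Write $r=|z_k-x_0|$, $r'=|z'_l-x_0|$ and $p(\cdot)=\mathrm Dh(x_0;\cdot)$. For any vector $a$, as $k,l\to\infty$,

$$h(z'_l)-h(z_k)-\langle a,z'_l-z_k\rangle=r'\big(p(d')-\langle a,d'\rangle\big)-r\big(p(d)-\langle a,d\rangle\big)+o(r+r').\tag{2.6}$$

If $d\ne d'$, then $r+r'=O(|z'_l-z_k|)$. It suffices to choose $a$ with $\langle a,d\rangle\le p(d)$ and $\langle a,d'\rangle\ge p(d')$. This is possible also when $d'=-d$.

If $d=d'$, require $\langle a,d\rangle=p(d)$. The ratio $r'/r$ stays away from $1$ unless $\theta=\theta'$ and $k=l$, so (2.6) handles all other pairs. By alignment, the only remaining case is that

$$(e(z_k,z'_k),h[z_k,z'_k])\to(\bar e,\sigma)\qquad\text{along }S_z\cap S_{z'}.$$

If $\bar e=\pm d$, lemma 2.1 gives $\sigma=\pm p(d)=\langle a,\bar e\rangle$. Otherwise we impose the additional, independent condition $\langle a,\bar e\rangle=\sigma$.

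Compatibility of $z$ with the principal filter, in either order, follows by taking $\langle a,d\rangle=p(d)$.

Lemma 2.3 now gives a representation. A sequence tending to $x_0$ either takes the value $x_0$ infinitely often or has a subsequence of the form $(z_k)_{k\in S_z}$. By (2.4) and metrizability, both solution multifunctions are s.s.c. ■

## 3. ANALYSIS OF THE TOPOLOGICAL CASE

*Definition 3.1.* A multifunction $A$ on $\Omega$ is *topologically semicontinuous* (t.s.c.) at $x_0$ if every net converging to $x_0$ has a subnet $\{x_\beta\}$ for which some $z_\beta\in A(x_\beta)$ converge to a point of $A(x_0)$.

Put $A^{-1}(O)=\{x:A(x)\cap O\ne\emptyset\}$. By the usual correspondence between nets and filters, t.s.c. means that for every ultrafilter $\mathfrak p\to x_0$ there is $z_{\mathfrak p}\in A(x_0)$ such that

$$A^{-1}(O)\in\mathfrak p\qquad\text{for every neighbourhood }O\text{ of }z_{\mathfrak p}.\tag{3.1}$$

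*Remark 3.1.* Solution multifunctions are t.s.c. if they are lower semicontinuous, or if $U$ and $V$ are compact. In metrizable spaces, they are s.s.c. whenever they are t.s.c.

A curve $\gamma:[0,T]\to\mathbb R^n$ is *$\delta$-straight* if, for some unit vector $d$,

$$|\gamma(t)-\gamma(s)-(t-s)d|\le\delta|t-s|\qquad\text{for all }s,t.$$

*Definition 3.2.* A locally Lipschitz function $h$ is *uniformly semismooth* if, for every $x_0\in\Omega$ and $\varepsilon>0$, there are $\delta>0$ and $N$ with the following property. For every $\delta$-straight curve $\gamma$ in the ball $B(x_0,\delta)$, the derivative $(h\circ\gamma)'$ is almost everywhere within $\varepsilon$ of a step function with at most $N$ steps.

We call a function *$\varepsilon$-affine* if it is the sum of an affine function and an $\varepsilon$-Lipschitz function.

**THEOREM 3.1.** The following assertions are equivalent:

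(a) $h$ has a representation with $U(\cdot),V(\cdot)$ t.s.c. at every point of $\Omega$.

(b) $h$ has such a representation with $U=V$ metrizable and $L$ affine in $x$.

(c) For every $x_0\in\Omega$ and $\varepsilon>0$, there are finitely many $\varepsilon$-affine functions $f_l$ and index sets $S_j$ such that $h=\max_j\min_{l\in S_j}f_l$ near $x_0$.

(d) $h$ is uniformly semismooth.

Assertion (c) may be compared with the max–min representation of piecewise affine functions [12].

*Proof.* We use an intermediate property.

(P) For every $x_0$ and $\varepsilon>0$, some ball centred at $x_0$ has a finite partition $E_1,\dots,E_M$ such that (2.3) holds on each $E_i\times E_j$ with some vector $a_{ij}$.

Note that (P) makes $h$ locally Lipschitz. Clearly (b) implies (a).

*(a) implies (P).* For ultrafilters $\mathfrak p,\mathfrak q\to x_0$, choose $u_{\mathfrak p}\in U(x_0)$ and $v_{\mathfrak q}\in V(x_0)$ as in (3.1). By (2.1) and the mean value theorem, the pair $(\mathfrak p,\mathfrak q)$ is compatible, with

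$$a=\nabla_xL(x_0,u_{\mathfrak p},v_{\mathfrak q}).\tag{3.2}$$

The ultrafilters converging to $x_0$ form a compact subset $Z$ of the Stone space of $\Omega$. Thus, for given $\varepsilon$, finitely many pairs $(E,F)$ satisfying (2.3) serve for all of $Z\times Z$.

Consider the atoms of the algebra generated by these sets, and keep those belonging to some member of $Z$. The product of any two of them lies in one of the sets $E\times F$. Their union belongs to every member of $Z$, so it is a neighbourhood of $x_0$.

*(P) is equivalent to (c).* Given (P), put

$$f_{ij}(z)=\operatorname*{Inf}_{x\in E_i}\{h(x)+\langle a_{ij},z-x\rangle+\varepsilon|z-x|\}.$$

This function is at most $h$ on $E_i$ and at least $h$ on $E_j$. It is therefore finite and $\varepsilon$-affine, and $h=\max_j\min_if_{ij}$ on the ball.

Conversely, given (c), partition a ball according to the two sets

$$J(x)=\{l:f_l(x)\le h(x)\},\qquad J'(x)=\{l:f_l(x)\ge h(x)\}.$$

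The set $J(x)$ meets every $S_j$, and $J'(y)$ contains some $S_j$. Any $l\in J(x)\cap J'(y)$ satisfies $h(y)-h(x)\le f_l(y)-f_l(x)$, and can be chosen to depend only on the cells of $x$ and $y$.

*(P) implies (d).* We use an alternation argument of Davenport–Schinzel type [7]. Apply (P) with $\eta/3$. Choose $\delta\le1$ so that $B(x_0,\delta)$ lies in the ball and $\delta\max|a_{ij}|\le\eta/3$.

Let $\gamma$ be $\delta$-straight in $B(x_0,\delta)$, with direction $d$. Put $\varphi=h\circ\gamma$, $I_i=\gamma^{-1}(E_i)$ and $\alpha_{ij}=\langle a_{ij},d\rangle$. Then

$$\varphi(t)-\varphi(s)\le\alpha_{ij}(t-s)+\eta|t-s|\qquad(s\in I_i,\ t\in I_j).\tag{3.3}$$

In particular, chords of $\varphi$ with both ends in $I_i$ have slope within $\eta$ of $\alpha_{ii}$. Define $g=\alpha_{ii}$ on $I_i$. Since each $I_i$ has only countably many isolated points, $|\varphi'-g|\le\eta$ almost everywhere.

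Let $s<t<s'$, with $s,s'\in I_i$ and $t\in I_j$. Applying (3.3) with $(i,j)$ and with $(j,i)$ shows that the slopes over $[s,t]$ and $[t,s']$ differ by at most $2\eta$. Both are therefore within $3\eta$ of $\alpha_{ii}$. Consequently, four increasing points belonging to $I_i,I_j,I_i,I_j$ force $|\alpha_{ii}-\alpha_{jj}|\le6\eta$.

Let $\nu(t)$ be the largest number of pairs $s_1<t_1<s_2<t_2<\dots\le t$ with $|g(s_k)-g(t_k)|>6\eta$. No ordered pair of cells can occur twice, so $\nu\le M^2$. The function $\nu$ is nondecreasing, and $g$ oscillates by at most $6\eta$ in the interior of each of its level intervals. Hence $\varphi'$ is almost everywhere within $7\eta$ of a step function with at most $M^2+1$ steps.

*(d) implies (b).* Let $\Lambda$ be a Lipschitz constant near $x_0$. By proposition 4.1 below, a small ball $B$ centred at $x_0$ has a finite partition such that

$$\sum_i\lambda_ih(y_i)-h(\bar y)\le\varepsilon\sum_i\lambda_i|y_i-\bar y|\tag{3.4}$$

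for every convex combination $\bar y=\sum\lambda_iy_i$ of points of one cell $E$. For any $x\in B$, this gives

$$\sum_i\lambda_i\big(h(y_i)-h(x)-2\varepsilon|y_i-x|\big)\le\Lambda\Big|\sum_i\lambda_i(y_i-x)\Big|.$$

The minimax theorem, applied to finite subsets of $E$, and compactness give a vector $a(x,E)$ of norm at most $\Lambda$ such that

$$h(y)-h(x)\le\langle a(x,E),y-x\rangle+2\varepsilon|y-x|\qquad(y\in E).$$

Refine the partition so that each of the finitely many maps $a(\cdot,E)$ oscillates by at most $\varepsilon$ on each new cell. We obtain (P), with $3\varepsilon$ and with $|a_{ij}|\le\Lambda$.

For each $k$, take such a partition, with error $1/k$, of a ball of radius less than $1/k$. We may assume that $\{x_0\}$ is a cell. For an ultrafilter $\mathfrak p\to x_0$, let $\mathcal F_{\mathfrak p}\subset\mathfrak p$ be generated by the cells belonging to $\mathfrak p$, one for each $k$. Any two of these filters are compatible: take for $a$ a cluster point of the corresponding vectors $a_{ij}$.

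Apply lemma 2.3 to the filters $\mathcal F_{\mathfrak p}$ with $\mathfrak p$ nonprincipal. Then (2.4) gives (3.1), which is trivial for the principal ultrafilter. ■

## 4. A JENSEN INEQUALITY

**PROPOSITION 4.1.** Let $h$ be uniformly semismooth. For every $x_0\in\Omega$ and $\varepsilon>0$, some ball centred at $x_0$ has a finite partition such that (3.4) holds for all convex combinations of points of any one cell.

The proof colours points by the length of the longest walk starting from them, as in the Gallai–Roy theorem [13]. Related counting along almost straight curves appears in the work of Alberti, Csörnyei and Preiss [1]. We need two lemmas.

For a Lipschitz function $H$ on $\mathbb R^n$, let $\operatorname{lin}H$ be the set of $v$ such that $H$ is affine on every line parallel to $v$. Let $\operatorname{cen}H$ be the set of *centres*, that is, of points $c$ such that $H$ is affine on every ray issuing from $c$.

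**LEMMA 4.1.** The set $\operatorname{lin}H$ is a subspace, and $\operatorname{cen}H$ is empty or a translate of it. For $z\notin\operatorname{cen}H$, put

$$F(z)=\begin{cases}z+\operatorname{lin}H&\text{if }\operatorname{cen}H=\emptyset,\\ c+\operatorname{lin}H+\mathbb R_+(z-c)&\text{if }c\in\operatorname{cen}H.\end{cases}$$

Then $H$ is affine on the closed convex set $F(z)$. Moreover, let $\rho\in\,]0,\infty]$, and suppose that $v\in\operatorname{lin}H$ or that $z+\tau v$ is a centre for some $\tau\notin\,]0,\rho[$. Then $z+[0,\rho[\,v\subset F(z)$.

*Proof.* As $H$ is Lipschitz, parallel lines on which it is affine carry the same slope. So $v\in\operatorname{lin}H$ means that the graph of $H$ is invariant under translation by all multiples of $(v,H(v)-H(0))$. Similarly, $c$ is a centre if the graph is invariant under all homotheties of positive ratio about $(c,H(c))$.

Composing homotheties of reciprocal ratios about two centres shows that their difference lies in $\operatorname{lin}H$. Translating a centre by an element of $\operatorname{lin}H$ gives a centre. These invariances also show that $H$ is affine on $F(z)$.

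The last assertion is clear if $v\in\operatorname{lin}H$. Otherwise $\tau\neq0$, and $z+[0,\rho[\,v$ lies on the ray from the centre $z+\tau v$ through $z$. ■

Fix $x_0$. After modifying $h$ outside a small ball, we may assume that it is $\Lambda$-Lipschitz on $\mathbb R^n$. The functions

$$h_{y,t}(w)=\{h(y+tw)-h(y)\}/t\qquad(t>0)$$

belong to the space of $\Lambda$-Lipschitz functions vanishing at $0$. This space is compact and metrizable for locally uniform convergence.

Uniform semismoothness will be used in the following form.

(O) For each $\varepsilon>0$ there are $\delta>0$ and $N$ such that no $\delta$-straight curve in $B(x_0,\delta)$ has $N$ nonoverlapping arcs, each containing two chords on which the slopes of $h$ differ by more than $\varepsilon$.

Indeed, each such arc must contain in its interior a jump of a step function approximating the derivative within $\varepsilon/2$.

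A *step* is a triple $(y,y',t)$ with $y\ne y'$ and $t>0$. Its *data* are

$$\big(y,\ y',\ e(y,y'),\ |y'-y|/t,\ h[y,y'],\ h_{y,t},\ h_{y,|y'-y|}\big).$$

A *walk* is a finite sequence of steps, each starting where the preceding one ends.

**LEMMA 4.2.** Let $\rho\in\,]0,\infty]$. Assume that, for every neighbourhood of $(x_0,x_0,v,\rho,s,H,G)$, there are arbitrarily long walks all of whose steps have their data in that neighbourhood. Then:

(i) $H(\tau v)=s\tau$ for $0\le\tau<\rho$.

(ii) Either $v\in\operatorname{lin}H$, or $\tau v\in\operatorname{cen}H$ for some $\tau\notin\,]0,\rho[$.

(iii) If $v\notin\operatorname{lin}H$ and $0\in\operatorname{cen}H$, then $G=H$.

*Proof.* For small neighbourhoods, the walks, parametrized by arc length, are as straight and as close to $x_0$ as we wish. For $0<\tau<\rho$, each segment $[y,y']$ contains chords with slopes close to $s$ and to $H(\tau v)/\tau$. Thus (O) proves (i).

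For each $m$, take a very long walk with data within $1/m$ of the limit. By Ramsey's theorem, it contains $m$ steps $(y_a,y'_a,t_a)$, numbered in their order, such that all the pairs

$$\big(|y_b-y_a|/t_a,\ |y_b-y_a|/t_b\big),\qquad a<b,$$

lie in one subset of diameter less than $1/m$ of the compact metrizable space $[0,\infty]^2$. Along a subsequence, these subsets converge to a point $(\alpha,\beta)$.

We keep the first $K$ steps, with $K$ fixed but arbitrary, and let $m\to\infty$. Put $d_a=|y'_a-y_a|$, so that $t_a=O(d_a)$ and $d_a\to0$. Since the walk is almost straight, for $a<b<c$ we have

$$e(y_a,y_b)\to v,\qquad |y_c-y_a|\sim|y_c-y_b|+|y_b-y_a|,\qquad |y_b-y_a|\ge(1-o(1))d_a.\tag{4.1}$$

In particular, $\alpha\ge\rho$.

*Case 1: $\alpha=\beta=\infty$.* Suppose that $H$ is not affine on a segment $w+[0,\tau]v$. Join the segments $y_a+t_a(w+[0,\tau]v)$, $1\le a\le K$, in order. The directions of the connecting segments tend to $v$. For large $K$ and $m$, this polygon contradicts (O). Hence $v\in\operatorname{lin}H$.

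*Case 2: $\beta<\infty$.* We claim that $t_a=o(t_b)$ for $2\le a<b$. If $\beta>0$, the second relation in (4.1) gives $|y_a-y_1|=o(t_b)$, while $|y_a-y_1|\sim\beta t_a$. If $\beta=0$, the third gives the stronger estimate $d_a=o(t_b)$.

Moreover, $(y_1-y_a)/t_a\to-\beta v$. Fix a unit vector $w$ and $0<\tau_1<\tau_2$. The segments $y_1+t_a[\tau_1,\tau_2]w$, $2\le a\le K$, are disjoint arcs of one ray. On each of them, the rescaled function converges to the restriction of $H$ to $-\beta v+[\tau_1,\tau_2]w$. By (O), this restriction is affine. Hence $-\beta v$ is a centre.

If $\beta=0$, consider on the same ray the two chords $y_1+t_a[1,2]w$ and $y_1+d_a[\tau_1,\tau_2]w$. Their slopes tend to

$$H(w)\qquad\text{and}\qquad\frac{G(\tau_2w)-G(\tau_1w)}{\tau_2-\tau_1}.$$

Since $t_a=O(d_a)$ and $d_a=o(t_{a+1})$, the pairs of chords for different $a$ lie in disjoint arcs. By (O), the two limits agree. Letting $\tau_1\to0$ gives $G=H$.

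*Case 3: $\alpha<\infty$.* For $a<b<K$, (4.1) gives $|y_K-y_b|=o(t_a)$, and hence $t_b=o(t_a)$. Also $(y_K-y_a)/t_a\to\alpha v$. The argument of case 2, applied to rays from $y_K$, shows that $\alpha v$ is a centre.

This proves (ii). Under the assumptions of (iii), $0$ is the only centre on $\mathbb Rv$, so we are in case 2 with $\beta=0$. ■

*Proof of proposition 4.1.* Suppose that the assertion fails for some $\varepsilon$. Consider a violation of (3.4), with barycentre $x$. Discard the points equal to $x$, and normalize the weights $\lambda_i|y_i-x|$. We obtain $\mu_i\ge0$ such that

$$\sum\mu_i=1,\qquad\sum\mu_ie(x,y_i)=0,\qquad\sum\mu_ih[x,y_i]>\varepsilon.\tag{4.2}$$

Passing to a vertex of the polytope defined by the equalities, we may assume that at most $n+1$ weights are nonzero. Allowing repetitions, call $(x,y_0,\dots,y_n,\mu)$ a *configuration* if it satisfies (4.2) and its points lie in a fixed closed ball about $x_0$.

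The *shape* of a configuration lists its points, its weights, and all the quantities

$$e(p,q),\qquad h[p,q],\qquad |p-q|/|p'-q'|,\qquad h_{p,|p'-q'|},$$

where $p,q,p',q'$ range over its points. Undefined entries are given fixed values. Shapes lie in a compact metrizable space.

Call a set of configurations *colourable* if, for some finite partition of $\mathbb R^n$, none of its members has all its $y_i$ in one cell. A finite union of colourable sets is colourable. By assumption, the set of configurations lying in any given ball about $x_0$ is not colourable. By compactness, there is a limit shape, all of whose points equal $x_0$, such that the configurations with shape in any given neighbourhood of it form a noncolourable set. All limits below are taken as the shape tends to this one.

Let $t$ be the distance between two specified points of the configuration. Assume that $t>0$ near the limit shape and that $\lim|y_j-y_i|/t>0$. Then *lemma 4.2 applies to the limit data of the steps $(y_i,y_j,t)$*. Otherwise, in some neighbourhood of the limit shape, these steps would form only walks of bounded length. Colouring each point by the length of the longest such walk starting from it would always separate $y_i$ from $y_j$.

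Write $w_i=\lim e(x,y_i)$ and $s_i=\lim h[x,y_i]$. Keep the notation $\mu_i$ for the limit weights, and discard the indices with $\mu_i=0$. Then

$$\sum\mu_iw_i=0,\qquad\sum\mu_is_i\ge\varepsilon.\tag{4.3}$$

Relabel so that, with $t=|y_0-x|$, we have $\rho_i=\lim|y_i-x|/t\ge1$ for all $i$. Put $H=\lim h_{x,t}$. Call $i$ *near* if $\rho_i<\infty$, and then put $z_i=\rho_iw_i$. Call the other indices *far*. For near $i$, we have $\lim h_{y_i,t}=H(z_i+\cdot)-H(z_i)$. Furthermore,

$$H(z_i)=\rho_is_i\quad(i\text{ near}),\qquad H(z_0+\tau w_j)-H(z_0)=\tau s_j\quad(j\text{ far},\ \tau\ge0).\tag{4.4}$$

The second equality is lemma 4.2(i) for the steps $(y_0,y_j,t)$.

We claim that $H$ is affine on a closed convex set $F$ which contains every near $z_i$ and has every far $w_j$ as a recession direction.

If some near $z_i$ is not a centre, take $F=F(z_i)$. Lemmas 4.2(ii) and 4.1, applied to the steps $(y_i,y_j,t)$, show that $F$ contains every near $z_j\ne z_i$, and the ray $z_i+\mathbb R_+w_j$ for every far $j$.

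Otherwise all near points lie in $\operatorname{cen}H=z_0+\operatorname{lin}H$. Let $J$ be the set of far indices $j$ with $w_j\notin\operatorname{lin}H$. If $J$ is empty, take $F=\operatorname{cen}H$. If not, choose $j\in J$ such that, with $t'=|y_j-y_0|$,

$$\rho'_l=\lim|y_l-y_0|/t'\ge1\qquad(l\in J).$$

Lemma 4.2(iii), applied to $(y_0,y_j,t)$, gives

$$G:=\lim h_{y_0,t'}=H(z_0+\cdot)-H(z_0).$$

Thus $\operatorname{cen}G=\operatorname{lin}H$. At the scale $t'$ about $y_0$, the point $y_j$ has the limit position $w_j$, which is not a centre of $G$. We can therefore repeat the preceding argument with $G$ and the steps $(y_j,y_l,t')$. It shows that the cone

$$F'=\operatorname{lin}H+\mathbb R_+w_j,$$

on which $G$ is affine, contains $\rho'_lw_l$ if $\rho'_l<\infty$, and contains $w_j+\mathbb R_+w_l$ if $\rho'_l=\infty$. In both cases $w_l\in F'$. So $F=z_0+F'$ proves the claim.

Finally, (4.3) can be written as

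$$0=\sum_{i\text{ near}}(\mu_i/\rho_i)z_i+\sum_{j\text{ far}}\mu_jw_j.$$

Since $\mu_0>0$, this shows that $0\in F$. As $H(0)=0$, the function $H$ agrees on $F$ with a linear form $\ell$. By (4.4), $s_i=\ell(w_i)$ for all $i$. Hence $\sum\mu_is_i=0$, contradicting (4.3). ■

## 5. APPLICATIONS TO SEPARABLE SPACES

**PROPOSITION 5.1.** Let $h$ have a representation with $U,V$ separable metrizable and $U(\cdot),V(\cdot)$ s.s.c. at every point. Then these multifunctions are t.s.c., so $h$ satisfies (c) and (d) of theorem 3.1. Moreover, for each $\varepsilon>0$, the set $\{x:\operatorname{diam}\partial h(x)>\varepsilon\}$ is locally covered by finitely many Lipschitz hypersurfaces.

*Proof.* The first argument comes from the theory of bi-quotient maps [9]. Let $A$ be either multifunction, and suppose that (3.1) fails for $\mathfrak p\to x_0$. By the Lindelöf property, $A(x_0)$ is covered by open sets $O_1,O_2,\dots$ with $A^{-1}(O_k)\notin\mathfrak p$. Choose

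$$x_k\in B(x_0,1/k)\setminus A^{-1}(O_1\cup\dots\cup O_k).$$

No sequence $z_k\in A(x_k)$ has a cluster point in $A(x_0)$, a contradiction.

For the last assertion, use (c) with $\eta=\varepsilon/6$, and let $a_l$ be the gradient of the affine part of $f_l$. By the rules for finite maxima and minima [5], $\partial h(x)$ lies in the convex hull of the closed balls $\bar B(a_l,\eta)$ for which $f_l(x)=h(x)$. If its diameter exceeds $6\eta$, then $f_l(x)=f_{l'}(x)$ for some $l,l'$ with $|a_l-a_{l'}|>4\eta$. Any two points $x,y$ of $\{f_l=f_{l'}\}$ satisfy

$$|\langle a_l-a_{l'},y-x\rangle|\le2\eta|y-x|.$$

This set therefore lies on a Lipschitz graph over $(a_l-a_{l'})^\perp$. ■

This applies, in particular, to the finite dimensional convex–concave problems of [6, proposition 3.1], provided that the hypotheses there hold at each parameter value and $\nabla_xL$ is continuous.

*Remark 5.1.* If $n=1$, semismoothness at $x_0$ means that $h'$ has one-sided essential limits there. Definition 3.2 then holds with $N=2$, so theorems 2.1 and 3.1 describe the same class.

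*Example 5.1.* Let $\chi$ be smooth, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Put

$$h(x_1,x_2)=x_1^4\,\chi(x_2/x_1^3)\sin(x_2/x_1^4)\quad(x_1\ne0),\qquad h(0,x_2)=0.$$

This function is smooth off the origin and vanishes where $|x_2|>2|x_1|^3$. Near the origin, $\partial_1h=O(x_1^2)$ and $\partial_2h=O(1)$. It is therefore locally Lipschitz and semismooth, and theorem 2.1 represents it.

On the segment $\{x_1\}\times[-x_1^3,x_1^3]$, however, $\partial_2h=\cos(x_2/x_1^4)$ oscillates a number of times that is unbounded as $x_1\downarrow0$. So $h$ is not uniformly semismooth. It has no representation with t.s.c. solution multifunctions, and none with s.s.c. solution multifunctions in separable metrizable spaces.

*Example 5.2.* Uniform semismoothness does not ensure a separable representation either. Let $\{\phi_k\}$ be dense in $[0,1]$, and put $r_k=4^{-k}$ and $I_k=[r_k/2,3r_k/2]$. Let $w(\tau)=r_k(r_k/2-|\tau-r_k|)$ on $I_k$. Define

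$$h(x_1,x_2)=\big(w(x_1)-|x_2-\phi_kx_1|\big)^+\quad(x_1\in I_k),\qquad h=0\quad\text{elsewhere}.$$

Off the origin, $h$ is locally a max–min of affine functions. To check (c) at the origin, divide $[0,1]$ into finitely many intervals of length at most $\eta$. For each interval, with left endpoint $\phi$, consider the $k$ for which $\phi_k$ belongs to it. On the union of these $I_k$, the function $(\phi_k-\phi)\tau$ is $7\eta$-Lipschitz. Hence $\phi_k\tau$ extends to a $7\eta$-affine function $g_\phi$ on $\mathbb R$. Let $w_\phi$ equal $w$ on these $I_k$ and $0$ elsewhere. Then

$$h=\max_\phi\max\big\{0,\ \min\{w_\phi(x_1)-x_2+g_\phi(x_1),\ w_\phi(x_1)+x_2-g_\phi(x_1)\}\big\},$$

and all the entries are $8\eta$-affine near the origin. So $h$ is uniformly semismooth.

Suppose that $h$ had a representation as in proposition 5.1. Put $y_k=(r_k,\phi_kr_k)$ and $x_k=y_k-(0,r_k^2/2)$. For each $\phi\in[0,1]$, choose a free ultrafilter on $\mathbb N$ along which $\phi_k\to\phi$. Its images under $\{x_k\}$ and $\{y_k\}$ give points $u_\phi$ and $v_\phi$ by (3.1). Let

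$$a(\phi,\phi')=\nabla_xL(0,u_\phi,v_{\phi'}).$$

By (3.2), this vector satisfies (2.3) for the corresponding ultrafilters. Since $h[x_k,y_k]=1$, its second coordinate satisfies $a_2(\phi,\phi)\ge1$. Letting one of the two points in (2.3) tend to the origin, we also obtain

$$\langle a(\phi,\phi'),(1,\phi)\rangle\le0\le\langle a(\phi,\phi'),(1,\phi')\rangle.$$

Thus $a_2(\phi,\phi')\le0$ for $\phi'<\phi$. By continuity, each $v_\phi$ has a neighbourhood, taken from a fixed countable base of $V$, that contains no $v_{\phi'}$ with $\phi'<\phi$. These neighbourhoods are all distinct, which is impossible.
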